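# A Curse of Dimensionality for Conditional Wasserstein Barycenters of Gaussian and Smooth Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global Fréchet regression estimates conditional Wasserstein barycenters by minimizing a sum of squared distances with weights of both signs. Fan and Müller obtained a parametric rate for smooth densities on $\mathbb R^d$ generated by an admissible class of deformations. We show that without admissibility no amount of smoothness gives the unconstrained fit a dimension-free rate.

In our first example the responses are centered Gaussians with condition numbers arbitrarily close to one. The global model is correct, and its regression curve is the geodesic $N(0,x^2I)$. For $d\ge35$ the error is at least $n^{-16/(d-2)-\varepsilon}$ on a shrinking neighborhood of the endpoint $x=0$, and the integrated squared error is $n^{-\Theta(1/d)}$. We give a finite-sample version, and a minimax version for a larger Gaussian model. In a second example, for $d>1600$, the densities are uniformly infinitely smooth and the regression curve is constant and smooth. The error is $n^{-\Theta(1/d)}$ at a prescribed predictor level where negative weights occur. The proofs encode a locally decodable code in one distribution, in such a way that its Wasserstein distances to Gaussians decode the message.

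KEY WORDS: Optimal Transport, Fréchet Regression, Negative Weights, Location-Scatter Family, Lower Bound, Locally Decodable Code.

## 1 Introduction

The 2-Wasserstein distance between probability measures on $\mathbb R^d$ is given by
$$W_2^2(\mu,\nu)=\min_{U\sim\mu,\;U'\sim\nu}E|U-U'|^2 .$$
A barycenter minimizes an average of such squared distances (Agueh and Carlier, 2011). Empirical barycenters can converge at rates whose exponents do not depend on $d$. The rate is parametric when the optimal maps are well conditioned (Le Gouic et al., 2023). It is at least as fast as $n^{-1/30}$ for densities bounded above and below on convex supports (Carlier et al., 2024).

Regression requires weights of both signs (Petersen and Müller, 2019). For univariate responses the global fit still converges at the parametric rate (Petersen and Müller, 2026), although the entropy condition first used to prove this can fail (Im et al., 2026). For multivariate responses, Fan and Müller (2021, Theorem 2) obtain a squared error of order $n^{-1}$ in every dimension, under two conditions:

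- (LP) requires densities with more than $d/2$ uniformly bounded derivatives.
- (AD), adapted from Boissard et al. (2015), requires the responses to be images of one template under optimal maps whose compositions are again optimal.

Condition (AD) is restrictive, since for linear maps it forces commutativity. One might hope that (LP) could replace it. Smoothness proportional to $d$ removes the curse of dimensionality from density estimation in Wasserstein distance (Niles-Weed and Berthet, 2022). For Gaussian responses, Xu and Li (2025) obtain nearly parametric rates when the fit is also required to be Gaussian; see Nguyen and Uribe (2026) for the existence of such fits. Work on unconstrained signed barycenters addresses existence, uniqueness, consistency, duality and computation (Tornabene et al., 2024; Jacobs and Zhou, 2026; Gallouët et al., 2026). We know of no earlier dimension-dependent lower bound for smooth or parametric responses.

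We show that smoothness cannot replace (AD). The curse of dimensionality already occurs in a Gaussian family with $d-1$ parameters, with fully observed responses and a correctly specified global model. Distances to the members of this family can follow arbitrary sign patterns, and a criterion with negative weights rewards a fit that follows the signs of the weights.

Section 2 describes the model. Section 3 states the encoding result on which the lower bounds rest, and Section 4 gives its statistical consequences. Proofs are in Section 5, and Section 6 discusses limitations.

## 2 Global Model and Linear Deformations

Let $(X_i,\nu_i)$, $i\le n$, be independent copies of $(X,\nu)$, where $X$ is bounded and has nonsingular covariance. Put
$$s_G(X,x)=1+(X-EX)^\top\operatorname{Var}(X)^{-1}(x-EX),$$
and let $s_{iG}(x)$ be the version built from sample moments. The global target $\mu_G(x)$ and its estimate $\hat\mu_G(x)$ minimize
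$$L_x(\mu)=E[s_G(X,x)W_2^2(\mu,\nu)],\qquad \hat L_x(\mu)=\frac1n\sum_i s_{iG}(x)W_2^2(\mu,\nu_i).$$

Unless a compact domain is specified, $\mu$ ranges over all probability measures with finite second moment. Minimizers exist for signed weights of total mass one under an integrable second moment condition, which holds throughout (Tornabene et al., 2024, Theorem 1.1). Our results apply to every minimizer. By density they also apply to any minimizer among absolutely continuous measures, which is the definition in Fan and Müller (2021).

Write $\|\mu\|^2=\int|u|^2d\mu$ and $\mathcal C(\mu,\nu)=\max E\langle U,U'\rangle$, with the maximum over couplings. Then $W_2^2=\|\mu\|^2+\|\nu\|^2-2\mathcal C$. Up to a constant, each criterion is $\|\mu\|^2-2H(\mu)$, where $H$ is a signed average of functions $\mathcal C(\cdot,\nu)$. Since $H$ is homogeneous under dilations, every minimizer $\mu^*$ satisfies
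$$\|\mu^*\|=\sup_{\|\mu\|\le1}H(\mu).\tag{1}$$

We use the following conditions on a template $\nu_0$ and on the model.

**(TM)** The measure $\nu_0$ has a $C^1$ density $g$ and a finite fourth moment. For some $\Lambda\ge1$ we have $\|\nu_0\|\le\Lambda$ and $\int|\nabla g|^2/g\le\Lambda^2$. There is a bounded set $\mathcal R$ with $\nu_0(\mathcal R)\ge1/\Lambda$ such that $\log g$ is $\Lambda$-Lipschitz on the ball of radius $1/\Lambda$ about each point of $\mathcal R$.

**(LD)** The predictor is uniform on $[x_0,x_0+1]$ with $x_0\ge0$, and $\nu=(XA)_\#\nu_0$. The random symmetric matrix $A$ is independent of $X$, with $EA=I$ and $\|A-I\|\le1/2$.

The standard Gaussian satisfies (TM) with $\Lambda=3\sqrt d$. Every compactly supported $C^2$ density satisfies it for some $\Lambda$.

For positive definite $A$ define
$$\mathcal T_A(\mu,\nu_0)=\min E\langle A(U-U'),U-U'\rangle=\int\langle Au,u\rangle\,d(\mu+\nu_0)-2\,\mathcal C(\mu,A_\#\nu_0).\tag{2}$$
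Let $\mathcal T_A^\ell\le\mathcal T_A$ be the transport cost obtained by truncating the cost function at $\ell^2$.

Under (LD), the identity $E[s_G(X,x)X]=x$ gives $H(\mu)=xE\,\mathcal C(\mu,A_\#\nu_0)$. Thus $L_x$ equals the conditional Fréchet function, up to a constant, on the design interval. With $\mu_x=(xI)_\#\nu_0$, equation (2) gives for all $x\ge0$
$$L_x(\mu)-L_x(\mu_x)=E\,\mathcal T_A(\mu,\mu_x)\ge\tfrac12W_2^2(\mu,\mu_x).\tag{3}$$
This is an instance of the variance inequality of Chewi et al. (2020). The global model is therefore correct, $\mu_G(x)=\mu_x$ is a geodesic, and the criterion has quadratic growth uniformly in $x\ge0$.

## 3 Encoding Signs in a Distribution

Write points of $\mathbb R^d$ as $u=(y,t,z)\in\mathbb R^m\times\mathbb R\times\mathbb R$, where $m=d-2\ge1$. For $v\in\mathbb R^m$ define the symmetric matrix $A(v)$ by
$$\langle A(v)u,u\rangle=|u|^2-2t\langle v,y\rangle=|y-tv|^2+(1-|v|^2)t^2+z^2.\tag{4}$$
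Then $\|A(v)-I\|=|v|$ and $A(v)+A(-v)=2I$.

**Proposition 1 (Sign patterns of transport costs).** *There is an absolute constant $K_0$ with the following property. Assume (TM), take integers $k\ge1$ and $K\ge K_0$, and put $q=2mkK$ and $B=16q^2$. There are an index set $\mathcal B$ of size $N=K^{mk-1}$, vectors $v_b$ with $|v_b|\le q^{-11}$, thresholds $\beta_b$, and numbers*
$$q^{-300}B^{-8k}\Lambda^{-5}\le\eta\le\ell\le 1/q,$$
*such that for each $\xi\in\{-1,1\}^{\mathcal B}$ there is a random probability measure $\mu_\xi$ with these properties.*

*(a) The mean measure $E\mu_\xi$ does not depend on $\xi$. Each realization is obtained from $\nu_0$ by moving mass a distance at most $3\ell$ without changing $y$.*

*(b) For every $b\in\mathcal B$ and $A=A(\pm v_b)$,*
$$\eta\le\xi_b\,\big(E\,\mathcal T_A(\mu_\xi,\nu_0)-\beta_b\big)\le2\eta,$$
*and the same holds for $\mathcal T^\ell_A$.*

For fixed $d$ and $k$, the margin is at least of order $N^{-(16k+300)/(mk-1)}$. The exponent tends to $16/(d-2)$ as $k$ grows.

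The measure $\mu_\xi$ places almost all its mass on parallel hyperplanes. The remainder lies between them and carries a codeword. Transport with cost (4) adds up the symbols along lines of slope $v$. The cost is a non-smooth function of this sum, and so detects its fractional part, which is the encoded bit.

The code is not new. Decoding a polynomial along lines is the Reed–Muller scheme (Beaver and Feigenbaum, 1990), and its finite-difference form is used by Altman (2020) and Briët and Green (2022). The link between locally decodable codes and slow uniform convergence is due to Briët et al. (2019). The contribution of Proposition 1 is to perform the decoding with nearly identical linear images of one smooth template.

## 4 Lower Bounds for Conditional Barycenter Estimates

**Theorem 1 (Global fits along a geodesic).** *Let $d\ge35$, assume (TM), and fix $x_0\ge0$ and $0<\varepsilon_0\le1/2$. Put $\rho_n=n^{-16/(d-2)-\varepsilon_0}$. There is a model (LD), not depending on $n$, with $\|A-I\|\le\varepsilon_0$, such that with probability tending to one*
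$$W_2(\hat\mu_G(x),\mu_G(x))\ge\rho_n\quad\text{for all }x\in[0,\rho_n].$$
*On this event $\int_0^1W_2^2(\hat\mu_G(x),\mu_G(x))\,dx\ge\rho_n^3$. Conversely, under (TM) every model (LD) satisfies*
$$\sup_{0\le x\le1}W_2^2(\hat\mu_G(x),\mu_G(x))=O_p(n^{-1/(d+3)}).$$

For the Gaussian template the responses are $N(0,X^2A^2)$ and the target is $N(0,x^2I)$. With $x_0=0$ the integral is the interpolation error used in the simulations of Fan and Müller (2021). With $x_0=1$ and a compactly supported $C^\infty$ template it is an extrapolation error, and (LP) holds for every order of smoothness.

The next result makes the dependence on $d$ explicit.

**Theorem 2 (Finite-sample and minimax bounds for Gaussians).** *There is an absolute constant $C$ such that the following holds for all $d\ge3$ and $n\ge2$, with $\gamma=d^{-C}n^{-C/d}$.*

*(a) There is a law of symmetric matrices $A$, with $EA=I$ and $\|A-I\|\le1/d$, with the following property. Fix $X_1,\dots,X_n\ge0$ and weights with $\sum w_i=1$ and $\sum w_iX_i=x\ge0$. Let $\nu_i=N(0,X_i^2A_i^2)$ for independent copies $A_i$. Any minimizer $\hat\mu$ of $\sum w_iW_2^2(\cdot,\nu_i)$ satisfies*
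$$E\,W_2(\hat\mu,N(0,x^2I))\ge\gamma\sum_i|w_i|X_i-9\sqrt d\,x .$$

*(b) Consider the laws with $X$ uniform on $[1,2]$ and $\nu=N(0,X^2A^2)$, where $A$ is symmetric, $\|A-I\|\le1/d$ and $E(A\mid X)=I$. For every estimator based on $n$ observations there is such a law under which, with probability at least $1/5$, the estimator is at distance at least $\gamma$ from every minimizer of $L_0$.*

Part (a) applies to global and local linear weights. Suppose that all $X_i\ge1$ and $x=d^{-2C-3}$. Then the fit needs $n\ge d^d$ observations merely to match the error $\sqrt d\,x$ of the point mass at the origin.

Theorems 1 and 2 concern the end of a geodesic, where the target is highly concentrated. With smooth nonparametric responses the same effect occurs at a fixed smooth target.

**Theorem 3 (Global fits for a constant smooth target).** *Let $d>1600$. Fix a bounded design with nonsingular covariance, and a level $x$ with $P(s_G(X,x)<0)>0$. There are a cube $M$, a measure $\nu_*$ with $C^\infty$ density, and a law of $(X,\nu)$ with this design, not depending on $n$, with the following properties. All minimizations are over probability measures on $M$.*

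*(a) The response densities are supported in $M$ and are uniformly bounded in $C^\alpha(\mathbb R^d)$ for every $\alpha$.*

*(b) All conditional barycenters equal $\nu_*$. Also $L_x(\mu)-L_x(\nu_*)\ge cW_2^4(\mu,\nu_*)$ for some $c>0$, so that $\mu_G(x)=\nu_*$.*

*(c) With probability tending to one, $W_2(\hat\mu_G(x),\nu_*)\ge n^{-800/d}$. Conversely, $W_2(\hat\mu_G(x),\nu_*)=O_p(n^{-1/(4d+12)})$.*

For a uniform design on $[0,1]$, any level outside the middle third may be chosen. The growth exponent in (b) does not depend on $d$, so flatness of the population criterion alone does not explain the rate.

## 5 Proofs and Auxiliary Results

### 5.1 Proof of Proposition 1

In this proof all implied constants are absolute, and $q\ge K_0$ is large.

**Step 1: the code.** For $\alpha\in\mathbb R/\mathbb Z$, let $(F_0,\dots,F_{q-1})$ be uniform on $[0,1)^q$ subject to $\sum F_j\equiv\alpha\pmod1$. Any $q-1$ of these variables are independent and uniform. Hence the first four moments of $\Sigma=\sum F_j-q/2$ do not depend on $\alpha$, and $E\Sigma^4=O(q^2)$. The function $\Gamma(\alpha)=E|\Sigma|^3$ is continuous and even. We claim that
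$$\operatorname{osc}\Gamma=\max\Gamma-\min\Gamma\ge cq^{-1/2}.\tag{5}$$

To see this, take $\alpha$ uniform, so that all the $F_j$ are independent. Since $q$ is even, $\Sigma\equiv\alpha\pmod 1$, and the characteristic function $\chi(s)=(\sin(s/2)/(s/2))^q$ of $\Sigma$ is nonnegative. Also $E\cos2\pi\Sigma=E[\Sigma^2\cos2\pi\Sigma]=0$. The representation
$$|\Sigma|^3=\frac6\pi\int_{\mathbb R}\big(\cos s\Sigma-1+s^2\Sigma^2/2\big)s^{-4}\,ds$$
therefore gives
$$\int_0^1\Gamma(\alpha)\cos2\pi\alpha\,d\alpha=\frac6\pi\int_{\mathbb R}\chi(s-2\pi)s^{-4}\,ds .$$
Since $\chi(s)\ge1/2$ for $|s|\le q^{-1/2}$, (5) follows. Let $\alpha_1$ maximize $\Gamma$ and let $\alpha_{-1}$ minimize it.

Put $\mathcal B=\{1\}\times\{0,\dots,K-1\}^{mk-1}$ and $D=q-1$. Interpolation on this grid, followed by homogenization in the first variable, gives a real homogeneous polynomial $P$ of degree $D$ with $D!\,P(b)=\alpha_{\xi_b}$ on $\mathcal B$. For all $a$,
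$$\sum_{j=0}^D(-1)^{D-j}\binom DjP(a\pm jb)=\pm\alpha_{\xi_b}.\tag{6}$$

For $y\in\mathbb R^m$, let $a(y)=(\lfloor B^iy_e\rfloor\bmod B)_{e\le m,\,i\le k}$ be its array of digits. Index the entries of $b$ in the same way, and set $\bar v(b)_e=\sum_ib_{e,i}B^{-i}$. Then $|\bar v(b)|\le1$ and $q|\bar v(b)|_\infty\le1/2$.

Call $y$ good if all its digits lie in $[qK,B-qK)$. Good points occupy at least $1-q^2/B=15/16$ of each unit cube. For them no carries occur, so $a(y\pm j\bar v(b))=a(y)\pm jb$ for $0\le j<q$.

Let $(\Theta_j)$ be uniform on the subgroup $\{\sum\Theta_j=0\}$ of $(\mathbb R/\mathbb Z)^q$. This is the only source of randomness. Define
$$F_j(y)=\Big[(-1)^{D-j}\binom DjP(a(y))+\Theta_j\Big]\bmod1 .$$
For each $y$, the vector $(F_j(y\pm j\bar v(b)))_j$ has the distribution considered above for some $\alpha$. By (6), $\alpha=\pm\alpha_{\xi_b}$ when $y$ is good.

**Step 2: a planar problem.** In the strip $\{(\theta,\zeta):|\zeta|\le1\}$, consider the lens $\{|\theta|+\zeta^2\le r\}$. Its area is $S=\frac83r^{3/2}$ for $r\le1$ and $S=4r-\frac43$ for $r\ge1$. Let $\Phi(S)$ be the integral of $|\theta|+\zeta^2$ over the lens. Then $\Phi'(S)=r$ and
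$$\Phi(S)=rS-\iint_{|\zeta|\le1}(r-|\theta|-\zeta^2)_+\,d\theta\,d\zeta.\tag{7}$$
At $S=8/3$ the function $\Phi$ is $C^2$, and its third derivative jumps from $-1/32$ to $0$. Thus, for a cubic polynomial $p_3$,
$$\Phi(\tfrac83+s)=p_3(s)+\tfrac1{384}|s|^3+O(s^4).\tag{8}$$

**Step 3: the measure.** Set
$$\varepsilon=q^{-11},\quad \tau=\tfrac18q^{-68}B^{-2k},\quad \ell=\tau\Lambda^{-2},\quad \lambda=\varepsilon^2\ell/q,\quad h=\lambda B^{-k},\quad \delta=\varepsilon h,$$
so that $\tau=\delta^2/(8\ell^2)$. Put $v_b=\varepsilon\bar v(b)$ and $t_j=j\lambda/\varepsilon\le\varepsilon\ell$.

Call the hyperplanes $t\in\ell+2\ell\mathbb Z$ *sheets*. Partition space into boxes $Q=Y\times[t_Q-\ell,t_Q+\ell)\times Z$, where $t_Q\in2\ell\mathbb Z$ and $Y\times Z$ is a cube of the grid of mesh $\lambda/\varepsilon$. Let $Y^\circ$ and $Z^\circ$ be obtained by removing a boundary layer of width $\lambda$.

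From now on $Q$ ranges over the boxes that meet $\mathcal R$. Let $g_Q$ be the value of $g$ at the center of $Q$. By (TM), $|g/g_Q-1|\le\varepsilon$ within distance $4\ell$ of $Q$. Consequently
$$V=\sum_Qg_Q|Q|\in[1/(2\Lambda),\,2].$$
Define
$$\sigma_{Q,j}(y)=1_{Y^\circ}(y)\Big[\frac8{3q}+q^{-3}\big(F_j(y/\lambda)-\tfrac12\big)\Big]\in[0,3/q].$$
Tile $Z^\circ$ by intervals of length $2\delta$, and write $z_0$ for their midpoints. Construct $\mu_\xi$ as follows.

1. Move all the mass of $\nu_0$ in the $t$ direction to the nearest sheet.
2. For each $Q$, remove the surface density $\tau\ell g_Q\sum_j\sigma_{Q,j}(y)1_{Z^\circ}(z)$ from both sheets that bound $Q$.
3. For each $Q,j,z_0$, add a *spike* located at $(t,z)=(t_Q+t_j,z_0)$, with density $g_Q\frac{\delta^3}{2\ell}\sigma_{Q,j}(y)$ in $y$.

The sheets have density at least $\ell g_Q$ near $Q$, so the removal is possible. The added and removed masses agree for each $y$. Each $F_j(y)$ is uniform whatever $\xi$ is. This proves (a).

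Fix $v=\pm v_b$ and $A=A(v)$, and put $\kappa=1-|v|^2$. Relative to $Q$ use the coordinate $w=y-(t-t_Q)v$, a change of variables that preserves volume. Set
$$S_Q(w)=\sum_j\sigma_{Q,j}(w+t_jv)\in[0,3],\qquad r_Q(w)=\Phi'(S_Q(w))\in[0,2].$$
Since $t_jv=\pm j\lambda\bar v(b)\in h\mathbb Z^m$, these functions are constant on cubes of the grid of mesh $h$. They vanish outside $Y$ and within $\lambda/2$ of its boundary.

Let $\Delta(u)$ be the distance from $u$ to the nearest sheet, and put $I_0=\kappa\int\Delta^2d\nu_0$. Let $I_1$ be the sum over all spikes of $\kappa(t_j^2-\ell^2)$ times the mass of the spike. We show that both $\mathcal T_A(\mu_\xi,\nu_0)$ and $\mathcal T_A^\ell(\mu_\xi,\nu_0)$ equal
$$I_0+I_1+\delta^2\tau\sum_Qg_Q|Q|\,\frac1{|Y|}\int_Y\Phi(S_Q(w))\,dw+O(q^{-10}V\delta^2\tau).\tag{9}$$

Both bounds use one identity. Let $u$ be the point with coordinate $w$ on the spike $(Q,j,z_0)$. Let $u'$ have coordinates $w'$, $t=t_Q+t'$ and $z=z_0+z'$. By (4), the cost $c(u,u')=\langle A(u-u'),u-u'\rangle$ satisfies
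$$c(u,u')-\kappa(\ell-|t'|)^2=\kappa(t_j^2-\ell^2)+|w-w'|^2+2\kappa(\ell|t'|-t_jt')+z'^2.\tag{10}$$
Write $t'=\delta^2\theta/(2\ell)$ and $z'=\delta\zeta$. The third term on the right lies between $(1-2\varepsilon)\delta^2|\theta|$ and $(1+\varepsilon)\delta^2|\theta|$. The area element is $dt'\,dz'=\frac{\delta^3}{2\ell}d\theta\,d\zeta$.

**Step 4: the lower bound in (9).** Put $\psi=0$ on the sheets and $\psi=\kappa(t_j^2-\ell^2)+\delta^2r_Q(w)\le0$ on the spikes. Define
$$\Pi(u')=\sup_{Q,z_0,w}\big(\delta^2r_Q(w)-|w-w'|^2-2(1-2\varepsilon)\ell|t'|-z'^2\big)_+,\qquad \tilde\psi=\kappa\Delta^2-\Pi .$$
We have $\Delta(u')^2\le(\ell-|t'|)^2$ and $\Delta\le\ell$. Hence (4) and (10) give $\psi(u)+\tilde\psi(u')\le\min\{c(u,u'),\ell^2\}$ for $u$ on a sheet or a spike. It follows that
$$\mathcal T^\ell_A(\mu_\xi,\nu_0)\ge\int\psi\,d\mu_\xi+\int\tilde\psi\,d\nu_0=I_0+I_1+\sum_{Q,z_0}g_Q\frac{\delta^5}{2\ell}\int r_QS_Q\,dw-\int\Pi\,d\nu_0 .$$

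The terms of $\Pi$ belonging to $Q$ are at most $2\delta^2$. They vanish outside $Q$ and for $|t'|>2\delta^2/\ell$. Suppose that the last coordinate of $u'\in Q$ lies in $Z^\circ$, and that $w'$ is farther than $2\delta$ from the boundary of its $h$-cube. Then the supremum is attained at $w=w'$ and the nearest $z_0$, and equals
$$\delta^2\big(r_Q(w')-(1-2\varepsilon)|\theta|-\zeta^2\big)_+,\qquad |\zeta|\le1 .$$
The remaining points form a fraction $O(m\varepsilon)=O(q^{-10})$ of $Y\times Z$. Integrating and applying (7) gives the lower bound.

**Step 5: the upper bound in (9).** For each $Q,z_0,w$, take the lens of area $S_Q(w)$ and stretch it in $\theta$ by $(1-\varepsilon)^{-1}$. Give it density $(1-\varepsilon)g_Q$. These lenses are disjoint, are dominated by $\nu_0$, and have exactly the mass required by the spikes with the same $Q,z_0,w$. Send their mass to those spikes.

Send the rest of $\nu_0$ to the nearest sheet in the direction $(v,1,0)$. By (10), the cost so far is given by (9). It remains to correct the distribution within each sheet. By (4), a further displacement within a sheet adds exactly its squared length to the cost, with no cross term.

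We bound this correction by the Benamou–Brenier inequality: if $\partial_s\varrho_s+\operatorname{div}J_s=0$, then $W_2^2(\varrho_0,\varrho_1)\le\int_0^1\!\int|J_s|^2/\varrho_s$ (Ambrosio et al., 2008, Theorem 8.3.1). On the sheet $t=t_*$, the projection of $\nu_0$ along $(sv,1,0)$ has density
$$\bar g_s(y,z)=\int_{-\ell}^{\ell}g(y+stv,\,t_*+t,\,z)\,dt .$$
We must pass from $\bar g_1$ minus the projected lenses to $\bar g_0$ minus the mass removed in Step 3. Near $Q$ we have $\bar g_s\ge\ell g_Q$. The subtracted density will remain $O(\tau\ell g_Q)$, so the remaining density is always at least $\bar g_s/2$.

First spread the projected lenses uniformly over their $z$-intervals, by linear interpolation of densities. The flux is $O(\delta\tau\ell g_Q)$, so the total action is $O(V\delta^2\tau^2)$.

The lenses are symmetric in $\theta$. The density now subtracted on account of $Q$ from the sheet $t_Q\pm\ell$ is therefore
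$$\tau\ell g_Q\sum_j\sigma_{Q,j}\big(y-(\pm\ell-t_j)v\big)1_{Z^\circ}(z).$$
Translate each summand back, at speed at most $2\varepsilon\ell$, while changing $\bar g_1$ to $\bar g_0$. For fixed $j$, sign and sheet, the summands from different boxes remain disjoint. These translations contribute action $O(\varepsilon^2\ell^2\tau^2V)$.

The flux of $\bar g_s$ has magnitude $|v|\,|\int tg\,dt|$, with $g$ evaluated along the segment above. Integration by parts and the Cauchy–Schwarz inequality give
$$\Big(\int_{-\ell}^\ell tg\,dt\Big)^2=\Big(\frac12\int_{-\ell}^\ell(\ell^2-t^2)\frac{dg}{dt}\,dt\Big)^2\le\ell^4\,\bar g_s\int_{-\ell}^\ell\frac{|\nabla g|^2}{g}\,dt .$$
Summed over all sheets, this contributes $O(\varepsilon^2\ell^4\Lambda^2)$. Each of the three contributions is $O(\varepsilon V\delta^2\tau)$, which proves (9).

**Step 6: decoding.** Neither $I_0$ nor $EI_1$ depends on $\xi$ or on the sign of $v$. Discard the fraction $O(q^{-10})$ of $Y$ within $2\lambda$ of its boundary. The rest is a union of cubes of the grid of mesh $\lambda$. On it, $S_Q(w)=\frac83+q^{-3}\Sigma$, with $\Sigma$ as in Step 1 for some $\alpha(w)$. By (8),
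$$E\,\Phi(S_Q(w))=c_q+\frac{q^{-9}}{384}\Gamma(\alpha(w))+O(q^{-10}),$$
where $c_q$ depends only on $q$.

For at least $15/16$ of these $w$ we have $\Gamma(\alpha(w))=\Gamma(\alpha_{\xi_b})$. The average of $\Gamma(\alpha(w))$ thus differs from the midpoint of the range of $\Gamma$ by $\xi_b$ times a number in $[\frac7{16},\frac12]\operatorname{osc}\Gamma$. By (5), the resulting term dominates the errors $O(q^{-10})$.

Let $\beta_b$ be the expected main term of (9) with $\Gamma$ replaced by that midpoint. Then (b) holds with
$$\eta=V\delta^2\tau\,q^{-9}\operatorname{osc}\Gamma/1152 .$$
Finally, $V\delta^2\tau\ge4\tau^4\Lambda^{-5}$ and (5) give the stated lower bound on $\eta$. The upper bounds are immediate. ∎

### 5.2 Two auxiliary lemmas

Fix $d$, $k$ and the template. Apply Proposition 1 with $K=2^j$ for all $j\ge j_0$, and write $N_j$ and $\eta_j$ for the resulting values. Define the *multiscale law* of $A$ as follows. Draw a level $j$ with probability $\pi_j\propto j^{-2}$, then a uniform index $b$ and a uniform sign, and set $A=A(\pm v_b)$. Then $EA=I$.

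For sample size $n$, let $j=j(n)$ be the first level with $N_j\ge n$. Then
$$\pi_j\asymp(\log n)^{-2},\qquad \eta_j\ge c\,n^{-(16k+300)/(mk-1)}.\tag{11}$$

**Lemma 1.** *Let $A_i$ be independent draws from the multiscale law. Let $a_i$ be bounded, centered, i.i.d. variables, independent of these draws. Suppose that $f_\xi$ and $f$ are nonrandom functions, bounded uniformly in $n$ and $\xi$, such that at level $j(n)$*
$$\eta_j/4\le\xi_b\,(f_\xi-f)(A(\pm v_b))\le4\eta_j .$$
*Then*
$$\max_\xi\frac1n\sum_ia_if_\xi(A_i)\ge\big(\tfrac14E|a_1|+o_p(1)\big)\pi_j\eta_j+O_p(n^{-1/2}).$$

*Proof.* Let $\mathcal I$ be the set of observations at level $j$. Choose $\xi_b$ to be the sign of $a_i$ for the first $i\in\mathcal I$ with index $b$, and $\xi_b=1$ if this is undefined.

We have $n^{-1}\sum_{\mathcal I}|a_i|=\pi_j(E|a_1|+o_p(1))$. Observations that share their index with another contribute at most $\pi_j^2E|a_1|$ to this sum in expectation, since $N_j\ge n$. Hence $n^{-1}\sum_{\mathcal I}a_i(f_\xi-f)(A_i)$ is at least the asserted main term.

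The sum $n^{-1}\sum_{\mathcal I}a_if(A_i)$ is centered with variance $O(1/n)$. The same holds for $n^{-1}\sum_{i\notin\mathcal I}a_if_\xi(A_i)$, conditionally on all the draws and on $(a_i)_{i\in\mathcal I}$. ∎

**Lemma 2.** *Let $(a_i,\nu_i)$ be i.i.d., with $a_i$ and $\int|u|^4d\nu_i$ bounded. Then*
$$\sup_{\|\mu\|\le1}\Big|\frac1n\sum_ia_i\mathcal C(\mu,\nu_i)-E[a_1\mathcal C(\mu,\nu_1)]\Big|=O_p(n^{-1/(d+3)}).$$

*Proof.* By Hölder's inequality the summands are uniformly Lipschitz in $\mu$ for the distance $W_{4/3}$. Given $\varepsilon>0$, modify $\mu$ in three steps. Move the mass outside radius $\varepsilon^{-2}$ to the origin. Move each remaining point $u$ by at most $\varepsilon(1+|u|)$ to a fixed set of $J=O(\varepsilon^{-d}\log(1/\varepsilon))$ points. Finally, round the masses down to multiples of $\varepsilon^4/J$ and put the remainder at the origin.

Each step costs $O(\varepsilon)$ in $W_{4/3}$. This gives a net of log-cardinality $O(\varepsilon^{-d}\log^2(1/\varepsilon))$. Apply Hoeffding's inequality on the net with $\varepsilon=n^{-1/(d+3)}$. ∎

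Below we also use that $\max_i|s_{iG}(x)-s_G(X_i,x)|=O_p(n^{-1/2})$, uniformly over bounded sets of $x$.

### 5.3 Proof of Theorem 1

Since $m\ge33$, we can choose $k$ with
$$\frac{16k+300}{mk-1}<\min\Big\{\frac12,\ \frac{16}m+\varepsilon_0\Big\}.$$
Use the multiscale law, with $j_0$ so large that $\|A-I\|\le\varepsilon_0$. Put $f_\xi(A)=E\,\mathcal C(\mu_{-\xi},A_\#\nu_0)$, where the expectation is over the random measure. By (2) and Proposition 1, there is a function $f$, not depending on $\xi$, such that
$$\eta/2\le\xi_b(f_\xi-f)(A(\pm v_b))\le\eta,\qquad |f_\xi|,|f|\le4\Lambda^2.\tag{12}$$

Since $\|\mu_\xi\|\le2\Lambda$, equation (1) gives
$$\|\hat\mu_G(0)\|\ge\frac1{2\Lambda}\max_\xi\frac1n\sum_is_{iG}(0)X_if_\xi(A_i).\tag{13}$$
Apply Lemma 1 with $a_i=s_G(X_i,0)X_i$, which is centered and not identically zero. By (11), $\|\hat\mu_G(0)\|/\rho_n\to\infty$ in probability.

The weights are affine in $x$. By (1), the function $x\mapsto\|\hat\mu_G(x)\|$ therefore has Lipschitz constant $O_p(1)$. The lower bound now follows from $W_2(\hat\mu_G(x),\mu_x)\ge\|\hat\mu_G(x)\|-\Lambda x$.

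For the upper bound, let $D_n$ be the largest difference between the sample and population functions $H$, over $\|\mu\|\le1$ and $x\in[0,1]$. Lemma 2 at $x=0$ and $x=1$ gives $D_n=O_p(n^{-1/(d+3)})$. With $W=W_2(\hat\mu_G(x),\mu_x)$, inequality (3) and minimality give
$$\tfrac12W^2\le2D_n(\|\hat\mu_G(x)\|+\|\mu_x\|)\le2D_n(W+2\Lambda x).$$
Hence $W^2\le16D_n^2+16\Lambda xD_n$. ∎

### 5.4 Proof of Theorem 2

Apply Proposition 1 with $\Lambda=3\sqrt d$, $k=2$, and the smallest even $K\ge K_0$ for which $N\ge20n^2$. Then $K=O(n^{6/d})$. So $\eta/\Lambda$ exceeds any prescribed absolute multiple of $\gamma$ once $C$ is large. Let $A=A(\pm v_b)$ with uniform index and sign, and take $f_\xi$ and $f$ as in (12).

(a) Put $a_i=w_iX_i$ and choose $\xi$ as in the proof of Lemma 1. A given observation shares its index with probability at most $1/6$. Hence
$$E\sum_ia_if_\xi(A_i)\ge x\,Ef(A)+\Big(\frac56\cdot\frac\eta2-\frac\eta6\Big)\sum_i|a_i| .$$
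As in (13), this gives $E\|\hat\mu\|\ge\frac\eta{8\Lambda}\sum|a_i|-2\Lambda x$. Subtracting $\|\mu_x\|\le\Lambda x$ proves (a).

(b) Let $P_0$ be the law under which this $A$ is independent of $X$. Its target at $x=0$ is the point mass at the origin.

Split $\mathcal B$ into pairs, and consider only those $\xi$ that take opposite signs on each pair. Put $a(X)=s_G(X,0)X$. Let $P_\xi$ have density $1+\xi_b\operatorname{sign}a(X)$ with respect to $P_0$. Under $P_\xi$ the predictor is still uniform and $E(A\mid X)=I$. At $x=0$,
$$H(\mu)=E|a(X)|\cdot E_0[\xi_b\,\mathcal C(\mu,A_\#\nu_0)].$$
At least half of the $\xi$ satisfy $E_0[\xi_bf(A)]\ge0$. For these, (1) and (12) show that every minimizer of $L_0$ has norm at least $E|a(X)|\,\eta/(4\Lambda)\ge2\gamma$.

The uniform mixture of the laws $P_\xi^{\otimes n}$ has likelihood ratio one against $P_0^{\otimes n}$ whenever the indices fall in distinct pairs. The two laws are therefore within total variation distance $n^2/N\le1/20$.

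If the estimator has norm at least $\gamma$ with $P_0$-probability at least $1/5$, we are done. Otherwise its norm is below $\gamma$ with mixture probability greater than $3/4$. That event then has probability at least $1/2$ for one of the $\xi$ singled out above. ∎

### 5.5 Proof of Theorem 3

We add two coordinates in which certain rearrangements are almost free. The device is a smooth version of the four-point examples of non-uniqueness in Fan and Müller (2021, Section 5) and Carlier et al. (2024, Figure 1). Constants may now depend on $d$.

**Step 1: the model.** Write points as $(u,p_1,p_2)\in\mathbb R^{d-2}\times\mathbb R^2$. Let $\omega$ have density proportional to $\exp(-1/(1-|u|^2))$ on the unit ball. It satisfies (TM). Its negative log-density is $2$-strongly convex, so Talagrand's inequality (Otto and Villani, 2000) gives
$$W_2^2(\mu,\omega)\le \mathrm{KL}(\mu\,|\,\omega)\le\chi^2(\mu\,|\,\omega).\tag{14}$$
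Take the multiscale law for the template $\omega$, with $k$ so large that the exponent in (11) is at most $16.1/(d-4)$.

For $i\ge2$, let $\varrho_i$ be a rescaled copy of a fixed smooth bump, with mass $2^{-i}$, supported on the middle third of $[1/(i+1),1/i]$. Let $\varrho$ be their sum, plus two smooth bumps of mass $1/4$ that are positive exactly on $(-1,0)$ and $(1,2)$. Then $\varrho$ is a $C^\infty$ density. Put $\nu_*=\omega\otimes\varrho\otimes\varrho$.

Choose a smooth function $R$ with $0\le R''\le1$, with $R''>0$ outside $[0,1]$, and with $R''=c_0\varrho$ on $[-1/2,3/2]$ for a small $c_0>0$. Define the convex functions
$$\begin{aligned}
\phi_1&=\tfrac12|u|^2+R(p_1)+p_2^2-R(p_2),\\
\phi_2&=\tfrac12|u|^2+R(p_2)+p_1^2-R(p_1),\\
\phi_A&=\tfrac12\langle Au,u\rangle+\tfrac12|p|^2 .
\end{aligned}$$

Since $s_G(X,x)$ takes both signs, there is a function $\varpi(X)\in[0,1]$ with $E[s_G\varpi]=0$ and $E[|s_G|\varpi]>0$. Given $X$, take $\phi=\phi_A$ with probability $\varpi(X)$, where $A$ is an independent multiscale draw. Otherwise take $\phi_1$ or $\phi_2$ with equal probabilities. The response is $\nu=(\nabla\phi)_\#\nu_*$. Let $M$ be a cube containing the supports of $\nu_*$ and of all responses.

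The density of $(R')_\#\varrho$ equals $1/c_0$ on $R'([-1/2,3/2])$, and $R'$ is a local diffeomorphism outside $[0,1]$. This density is therefore smooth. The map $p\mapsto2p-R'(p)$ is a diffeomorphism, and the matrices $A$ are uniformly well conditioned. This proves (a).

**Step 2: the target.** Let $\mathcal T_\phi(\mu)$ be the transport cost between $U\sim\mu$ and $U'\sim\nu_*$ for the cost function $2D_\phi$, where
$$D_\phi(U,U')=\phi(U)-\phi(U')-\langle\nabla\phi(U'),U-U'\rangle .$$
Expanding squares gives
$$W_2^2(\mu,\nu)-W_2^2(\nu_*,\nu)=\int(|\cdot|^2-2\phi)\,d(\mu-\nu_*)+\mathcal T_\phi(\mu).\tag{15}$$

We claim that $\mathcal T_\phi(\mu)\ge cW_2^4(\mu,\nu_*)$. Let $\phi^*$ be the convex conjugate of $\phi|_M$, which is Lipschitz. The variable $Y=\nabla\phi(U')$ has a bounded density with compact support, and $U'=\nabla\phi^*(Y)$ almost surely. For a coordinate vector $e$ and $r>0$, Fenchel's inequality at $Y\pm re$ gives
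$$D_\phi(U,U')\ge r|\langle U-U',e\rangle|-\big[\phi^*(Y+re)+\phi^*(Y-re)-2\phi^*(Y)\big].$$
The bracket is nonnegative, and its integral along each line parallel to $e$ is $O(r^2)$. Taking expectations and optimizing $r$ gives $\mathcal T_\phi\ge cW_1^2$. The claim follows from $W_2^2\le\operatorname{diam}(M)\,W_1$.

Since $E(2\phi\mid X)=|\cdot|^2$, equation (15) shows that all conditional barycenters equal $\nu_*$. It also gives $L_x(\mu)-L_x(\nu_*)=\frac12(\mathcal T_{\phi_1}(\mu)+\mathcal T_{\phi_2}(\mu))$. This proves (b). The upper bound in (c) follows from (b) and Lemma 2.

**Step 3: the competitors.** Take $\mu_\xi$, $\eta$ and $\ell$ at level $j(n)$. Convolve $\mu_\xi$ in $(t,z)$ with the uniform law on a centered square of side $\eta^2$. Its $y$-marginal has a bounded density, so the result has density $O(\eta^{-4})$. Remove the mass on the set where $\omega<\eta^6$, which is $O(\eta^2)$, and redistribute it according to $\omega$. The resulting measure $\mu'_\xi$ satisfies
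$$\mu'_\xi\le C\eta^{-10}\omega,\qquad W_1(\mu'_\xi,\mu_\xi)=O(\eta^2).$$
In particular $\mathcal T_A$ and $\mathcal T_A^\ell$ change by $O(\eta^2)$.

Choose $i$ such that $\vartheta=2^{-i}\asymp\eta^{12}$, and set
$$\varsigma=\varrho_{2i}-\vartheta\varrho_i,\qquad \tilde\mu_\xi=\nu_*+(\mu'_\xi-\omega)\otimes\varsigma\otimes\varsigma .$$
This changes the conditional law of $u$ on four blocks of values of $p$:

- to $\mu'_\xi$ on one block of mass $\vartheta^4$;
- to $\omega-\vartheta(\mu'_\xi-\omega)$ on two blocks of mass $\vartheta^3$;
- to $\omega+\vartheta^2(\mu'_\xi-\omega)$ on one block of mass $\vartheta^2$.

For large $n$, $\tilde\mu_\xi$ is thus a probability measure on $M$. Since $\varsigma$ has total mass zero, the marginals of $u$, $p_1$ and $p_2$ are unchanged. The integral in (15) therefore vanishes for every response.

For $\phi_1$, leave the common mass in place and move the remaining mass, which is $O(\vartheta^4)$, in the coordinate $p_1$ only. Over the interval spanned by the supports of $\varrho_{2i}$ and $\varrho_i$, the function $R'$ varies by $O(\vartheta)$. Hence $\mathcal T_{\phi_1}(\tilde\mu_\xi)=O(\vartheta^5)$, and the same holds for $\phi_2$.

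For $\phi_A$, transport with $p$ fixed and use (14) on the last three blocks. This gives the upper bound in
$$\vartheta^4\,\mathcal T_A^\ell(\mu'_\xi,\omega)\le\mathcal T_{\phi_A}(\tilde\mu_\xi)\le\vartheta^4\big(\mathcal T_A(\mu'_\xi,\omega)+O(\eta^2)\big).\tag{16}$$
For the lower bound, note that the first block is separated from the rest of the support by at least $ci^{-2}$. This exceeds $\ell$, because $i=O(\log n)$ while $\ell$ is polynomially small. Mass that leaves the block thus pays at least $\ell^2$. The part of a coupling that stays in the block can be completed to a coupling of $\vartheta^4\mu'_\xi$ and $\vartheta^4\omega$ at no greater truncated cost.

**Step 4: the lower bound.** By (16) and Proposition 1, the functions $f_\xi(A)=\vartheta^{-4}E\,\mathcal T_{\phi_A}(\tilde\mu_\xi)$ satisfy the assumptions of Lemma 1, with $f(A(\pm v_b))=\beta_b$. Apply the lemma to the centered variables that equal $-s_G(X,x)$ for responses of type $\phi_A$ and zero otherwise. Together with (15), this gives, with probability tending to one,
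$$\min_\mu\hat L_x(\mu)\le\hat L_x(\nu_*)-c\,\vartheta^4\pi_j\eta .$$

On $M$ the criterion $\hat L_x$ has Lipschitz constant $O_p(1)$ for $W_2$. By (11),
$$\vartheta^4\pi_j\eta\ge c\,n^{-789/(d-4)}(\log n)^{-2}.$$
Since $789/(d-4)<800/d$, part (c) follows. ∎

## 6 Concluding Remarks

Smoothness of the responses does not give the global fit a dimension-free rate, and neither does a parametric model for them. The rate of Fan and Müller (2021) therefore cannot be extended by dropping (AD) and strengthening (LP).

The constants in our exponents are not sharp, and the results say nothing new for small $d$, including the bivariate case. Theorem 1 makes no claim about the pointwise rate at a fixed $x>0$. The competitors in the proofs oscillate at fine scales, so the bounds on the fit do not apply when it is constrained to a smooth or parametric class. For Gaussian responses and nonnegative weights such a constraint is redundant, because the barycenter is itself Gaussian. With negative weights it changes the estimator, and in general the target as well.
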